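\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ob}{\overline{b}}
\allowdisplaybreaks[1]

\begin{document}

\title{Stable profit allocation in agricultural supply chains when the harvest can be depleted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multidistributor-farmer games, in which $n$ distributors buy from one farmer under a quantity discount. Their core has so far been analyzed under two assumptions: the compensation for unsold produce is small, and no coalition depletes the harvest. We work without either. To each distributor we attach a saturation quantity which, for a concave net revenue, is its demand at the lowest list price. If the harvest covers the sum of these quantities, the core is nonempty exactly when the farmer's marginal contribution to the grand coalition is nonnegative. If net revenues are concave and the harvest falls short of that sum by at least the largest saturation quantity, the core is empty. If the purchasing bill is also concave, we characterize balancedness, for every harvest and every compensation, by at most $n+1$ inequalities, and we construct a stable allocation whenever one exists. Finally, we show that deciding balancedness is coNP-hard if either concavity assumption is removed.
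\end{abstract}

\section{Introduction}

A harvest cannot be enlarged once it has been collected. Distributors who buy from the same farmer are therefore both partners and rivals. They gain by pooling their orders to obtain a discount, but each kilogram taken by one of them is unavailable to the rest. Whether they can agree on a division of the joint profit depends on the relative strength of these two effects.

Cooperative game theory has been applied extensively to the first effect. Guardiola et al. (2007) prove that stable allocations exist in a chain with one supplier, several retailers and no capacity limit. Joint purchasing under discounts is also studied in Chen (2009) and Groote Schaarsberg et al. (2013). Guardiola et al. (2023) allow several suppliers with bounded production, but each retailer holds its own quota, so orders never displace one another. Schouten et al. (2024) examine cost sharing rules for purchases from two capacitated suppliers, and Guti\'errez et al. (2016) consider linear production with a limited common resource. General characterizations of the core of nonlinear optimization games through linear relaxations can be found in Du et al. (2026).

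The work closest to ours is Bekolli et al. (2023), which introduces multidistributor-farmer games (MDF-games). Distributors who cooperate with the farmer buy at cost price and compensate him for every unsold kilogram. Theorem 3.4 of that paper states that MDF-games are balanced under two assumptions. Sustainable compensation (SC) bounds the compensation by one inequality for each coalition. No depleting the harvest (NDH) requires every optimal order to be smaller than the harvest. The case of depletion is left open. We will see that, for net revenues that are not concave, NDH has to be read in the stronger form used in their proof, since the literal statement admits a counterexample.

In this paper we analyze the same games without SC and NDH. What matters for stability is the amount that distributors want at the lowest \emph{list} price, rather than the amount they order at cost price. We measure it by saturation quantities $s_1,\dots,s_n$. Writing $Q$ for the harvest, our contributions are the following:

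\begin{itemize}
\item If $Q\ge\sum_i s_i$, the game is balanced if and only if the distributors jointly earn at least as much with the farmer as without him (Theorem \ref{th:adequate}). No concavity is needed. This contains the theorem of Bekolli et al. (2023) in its valid form, allows the harvest to be depleted, and replaces SC by one necessary and sufficient inequality.

\item If net revenues are concave and $Q\le\sum_i s_i-\max_i s_i$, the game is never balanced (Theorem \ref{th:range}). For any harvest and saturation quantities strictly between the two thresholds, both outcomes occur.

\item If net revenues and the purchasing bill are concave, balancedness is equivalent to at most $n+1$ explicit inequalities, whatever the harvest and the compensation (Theorem \ref{th:full}). Without either one of these concavity assumptions, the problem is coNP-hard even under SC (Theorem \ref{th:hard}).
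\end{itemize}

Two of our tools come from earlier work. Paying each agent what it would earn at a common linear price is the constant returns equivalent allocation of Mas-Colell (1980), studied as a core selection in Moulin (1987). It relies on increasing returns, which a limited harvest destroys, so we have to adapt it. Reducing the core constraints that involve the seller to bounds on the buyers' payoffs is familiar from big boss games (Muto et al., 1988) and package auctions (Ausubel and Milgrom, 2002). In those models buyers earn nothing without the seller, whereas here their coalitions are the main difficulty.

The paper is organized as follows. Section 2 fixes the game-theoretic notation. Section 3 recalls the model and treats harvests that cover the saturation quantities. Section 4 turns to concave net revenues, the farmer's stable payoffs and the lower threshold. Section 5 deals with arbitrary harvests, and Section 6 concludes.

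\section{Preliminaries on cooperative games}

For a vector $y$ and a set $S$ of indices we write $y_S:=\sum_{i\in S}y_i$, and we use the same convention for families of functions. We abbreviate $S\setminus\{i\}$ to $S\setminus i$ and $\max\{r,0\}$ to $r^+$.

A transferable utility game on a finite set $A$ of players is a function $v:2^A\to\mathbb R$ with $v(\emptyset)=0$. Its core is
\[
Core(A,v)=\{x\in\mathbb R^A:\ x_A=v(A),\ x_S\ge v(S)\text{ for all }S\subseteq A\}.
\]
We call the elements of the core stable allocations. In view of the theorem of Bondareva (1963) and Shapley (1967), we use the word \emph{balanced} for a game whose core is nonempty. A set function $w$ is submodular if $w(S)+w(T)\ge w(S\cap T)+w(S\cup T)$ for all $S,T$.

\section{Cooperation with an adequate harvest}

We use the model of Bekolli et al. (2023). The distributors form the set $N=\{1,\dots,n\}$, with $n\ge2$. The farmer is player $0$, and $S_0:=S\cup\{0\}$. An MDF-situation consists of:

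\begin{itemize}
\item a harvest $Q>0$, its total cost $C>0$, and a compensation $\ob>0$ per unsold kilogram;
\item a unit list price $b:[0,Q]\to(0,\infty)$ with $b(Q)>C/Q$;
\item for each $i\in N$, a unit transport cost $t_i:[0,\infty)\to(0,\infty)$ and a unit selling price $p_i:[0,\infty)\to\mathbb R$, with $p_i(0)>t_i(0)+b(0)$.
\end{itemize}
The functions $b,t_i,p_i$ are continuous and non-increasing (constant pieces are allowed, as in the examples of that paper), and $b(q)q$, $t_i(q)q$, $p_i(q)q$ are non-decreasing. We call $f_i(q):=(p_i(q)-t_i(q))q$ the \emph{net revenue} of $i$, and $B(q):=b(q)q$ the \emph{bill}. Concavity always refers to the interval $[0,Q]$. We also put
\[
c:=C/Q,\qquad a:=c-\ob,\qquad \ell:=b(Q),\qquad\text{so that } a<c<\ell .
\]
Let $\mathbb Q^S:=\{q\in\mathbb R_+^S:q_S\le Q\}$. For $\lambda\in\mathbb R$ define
\[
g_i(\lambda):=\max_{0\le q\le Q}\{f_i(q)-\lambda q\},\qquad
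W^\lambda(S):=\max_{q\in\mathbb Q^S}\sum_{i\in S}\bigl(f_i(q_i)-\lambda q_i\bigr),
\]
with $W^\lambda(\emptyset)=0$. Each $g_i$ is convex, continuous and non-increasing. It vanishes for large $\lambda$ and tends to $+\infty$ as $\lambda\to-\infty$.

A coalition that includes the farmer pays $cq_S+\ob(Q-q_S)=aq_S+\ob Q$ for an order $q$. The game can therefore be written as follows.

\begin{definition}
The MDF-game $(N_0,v)$ is given by $v(\emptyset)=v(\{0\})=0$ and, for $\emptyset\ne S\subseteq N$,
\[
v(S):=\max_{q\in\mathbb Q^S}\Bigl\{\sum_{i\in S}f_i(q_i)-B(q_S)\Bigr\},\qquad
v(S_0):=W^a(S)-\ob Q .
\]
\end{definition}

Let $q^S$ and $q^{S_0}$ denote optimal orders in these two problems. Small orders are profitable, so
\begin{equation}\label{eq:basic}
0<v(S)\le g_S\bigl(b(q^S_S)\bigr)\le g_S(\ell).
\end{equation}
The two assumptions of Bekolli et al. (2023) are that, for all $\emptyset\neq S\subseteq N$,
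\begin{description}
\item[(SC)] $\ob\,(Q-q^S_S)\le\bigl(b(q^S_S)-c\bigr)q^S_S$, that is, $aq_S^S+\ob Q\le B(q^S_S)$;
\item[(NDH)] $q^S_S<Q$ and $q^{S_0}_S<Q$.
\end{description}
We have cleared a denominator in SC so that it makes sense under depletion. SC implies $v(S)\le v(S_0)$, and it holds whenever $\ob$ is small enough.

In the examples we specify only $f_i$. This is legitimate for every continuous piecewise linear $f_i$ with $f_i(0)=0$ and initial slope above $b(0)$. Indeed, write $f_i(q)=\alpha q+\sum_k\alpha_k\min\{q,y_k\}$ with $y_k>0$, and take
\begin{align*}
p_i(q)q&=(1+\alpha^+)q+\textstyle\sum_k\alpha_k^+\min\{q,y_k\},\\
t_i(q)q&=(1+(-\alpha)^+)q+\textstyle\sum_k(-\alpha_k)^+\min\{q,y_k\}.
\end{align*}
Our first example shows that SC and NDH, taken literally, do not guarantee balancedness.

\begin{example}
Let $n=2$, $Q=C=10$, $b\equiv2$ and $\ob=1/2$. Let $f_1=f_2$ interpolate linearly the points $(0,0)$, $(1,3)$, $(5,3)$, $(6,40)$ and be constant afterwards. For $\lambda\in\{1/2,2\}$, the unique maximizer of $f_i(q)-\lambda q$ is $1$ on $[0,5]$ and $6$ on $[0,10]$. At most one distributor can order more than $5$, so every optimal order totals $6$ or $7$. Thus SC and NDH hold. However, $v(\{1\})+v(\{2\})=56>34.5=v(N_0)$, and the core is empty.
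\end{example}

The proof in Bekolli et al. (2023) rests on their equation (1), which reads $W^a(S)=g_S(a)$ in our notation. It amounts to the following condition.
\begin{description}
\item[(NDH$^*$)] There are maximizers $z_i$ of $f_i(q)-aq$ on $[0,Q]$ with $z_N\le Q$.
\end{description}
For concave net revenues NDH implies NDH$^*$, because local maxima are global. We now introduce a weaker condition.

\begin{definition}
Let $h_i(q):=\max_{0\le z\le q}\{f_i(z)-az\}$. The \emph{saturation quantity} $s_i$ is the least $s\in[0,Q]$ such that $h_i(q)-(\ell-a)q$ is non-increasing on $[s,Q]$. An MDF-situation has an \emph{adequate harvest} (AH) if $s_N\le Q$.
\end{definition}

The least such $s$ exists because $h_i$ is continuous. The next lemma interprets the definition.

\begin{lemma}\label{le:sat}
In every MDF-situation:
\begin{itemize}
\item[(i)] NDH$^*$ implies AH;
\item[(ii)] if $f_i$ is concave, $s_i$ is the smallest maximizer of $f_i(q)-\ell q$ on $[0,Q]$.
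\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $h_i$ is constant on $[z_i,Q]$, so $s_i\le z_i$.

(ii) Let $d$ be the smallest maximizer. Then $f_i(q)-\ell q$ is non-increasing on $[d,Q]$. For $d\le q\le z\le q'\le Q$ we get
\[
f_i(z)-az\le f_i(q)-aq+(\ell-a)(z-q)\le h_i(q)+(\ell-a)(q'-q).
\]
Hence $h_i(q')\le h_i(q)+(\ell-a)(q'-q)$, and $s_i\le d$. Now let $z\le s_i$ attain $h_i(s_i)$. Then
\[
f_i(d)-\ell d\le h_i(d)-(\ell-a)d\le h_i(s_i)-(\ell-a)s_i\le f_i(z)-\ell z .
\]
So $z$ is also a maximizer, and $d\le z\le s_i$.
\end{proof}

Under AH a coalition can make room for the remaining distributors at a loss of at most $\ell$ in net revenue per kilogram, even if it was using the whole harvest. This gives the following bounds.

\begin{lemma}\label{le:entry}
Consider an MDF-situation with AH. Let $\emptyset\ne S\subseteq N$ and $\lambda=b(q^S_S)$. Then:
\begin{itemize}
\item[(i)] $v(S_0)+g_{N\setminus S}(\ell)\le v(N_0)$;
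\item[(ii)] $v(S)+g_{N\setminus S}(\lambda)\le\max\{v(N),v(N_0)\}$;
\item[(iii)] if all $f_i$ are concave, $v(S)+g_{N\setminus S}(\lambda)\le v(N)$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that every $q\in[0,Q]^N$, feasible or not, satisfies
\begin{equation}\label{eq:trim}
v(N_0)\ge\sum_{i\in N}\bigl(f_i(q_i)-aq_i\bigr)-(\ell-a)(q_N-Q)^+-\ob Q .
\end{equation}
This is clear if $q_N\le Q$. Otherwise $\sum_i\min\{q_i,s_i\}\le Q<q_N$, so there is $q'$ with
\begin{equation}\label{eq:qprime}
\min\{q_i,s_i\}\le q'_i\le q_i\ \text{ for all }i,\qquad q'_N=Q .
\end{equation}
By the definition of $s_i$, we have $h_i(q_i')\ge h_i(q_i)-(\ell-a)(q_i-q_i')$. Since $W^a(N)\ge\sum_ih_i(q_i')$ and $h_i(q_i)\ge f_i(q_i)-aq_i$, summing over $i$ gives (\ref{eq:trim}).

(i) Extend $q^{S_0}$ to $q\in[0,Q]^N$ by letting $q_j$ attain $g_j(\ell)$ for $j\notin S$. Then $(q_N-Q)^+\le q_{N\setminus S}$, and (\ref{eq:trim}) gives the claim.

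(ii) Extend $q^S$ to $q$ by letting $q_j$ attain $g_j(\lambda)$ for $j\notin S$. Then
\[
v(S)+g_{N\setminus S}(\lambda)=\sum_{i\in N}\bigl(f_i(q_i)-\lambda q_i\bigr)=:\Sigma .
\]
If $q_N\le Q$, then $b(q_N)\le\lambda$, and so $v(N)\ge\Sigma$. If $q_N>Q$, then (\ref{eq:trim}) and $c<\ell\le\lambda$ give
\[
v(N_0)\ge\sum_{i\in N}\bigl(f_i(q_i)-\ell q_i\bigr)+(\ell-c)Q\ge\Sigma .
\]

(iii) Only the case $q_N>Q$ remains. Take $q'$ as in (\ref{eq:qprime}). By Lemma \ref{le:sat}(ii), $f_i(y)-\ell y$ is non-increasing on $[s_i,Q]$. Hence
\[
v(N)\ge\sum_{i\in N}\bigl(f_i(q'_i)-\ell q'_i\bigr)\ge\sum_{i\in N}\bigl(f_i(q_i)-\ell q_i\bigr)\ge\Sigma ,
\]
as required.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{th:adequate}
Let $(N_0,v)$ be the game of an MDF-situation with AH. Then $(N_0,v)$ is balanced if and only if $v(N_0)\ge v(N)$. In that case, let $\pi$ be the least number in $[\ell,\infty)$ with $g_N(\pi)\le v(N_0)$. The allocation
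\begin{equation}\label{eq:price}
x_i=g_i(\pi)\quad(i\in N),\qquad x_0=v(N_0)-g_N(\pi)
\end{equation}
belongs to the core.
\end{theorem}
\begin{proof}
A core allocation satisfies $v(N_0)=x_0+x_N\ge v(N)$. Conversely, suppose that $v(N_0)\ge v(N)$. Then $v(N_0)>0$, so $\pi$ exists. The allocation (\ref{eq:price}) is efficient and $x_0\ge0$. Let $\emptyset\ne S\subseteq N$. By Lemma \ref{le:entry}(i),
\[
x_{S_0}=v(N_0)-g_{N\setminus S}(\pi)\ge v(N_0)-g_{N\setminus S}(\ell)\ge v(S_0).
\]
Put $\lambda=b(q^S_S)\ge\ell$. If $\lambda\ge\pi$, then $v(S)\le g_S(\lambda)\le x_S$ by (\ref{eq:basic}). If $\lambda<\pi$, then $\pi>\ell$, so $g_N(\pi)=v(N_0)$ by continuity. Lemma \ref{le:entry}(ii) now gives
\[
v(S)\le g_N(\pi)-g_{N\setminus S}(\lambda)\le g_N(\pi)-g_{N\setminus S}(\pi)=x_S .
\]
Therefore $x\in Core(N_0,v)$.
\end{proof}

NDH$^*$ implies AH, and the SC inequality for $S=N$ alone implies $v(N_0)\ge v(N)$. So the balancedness theorem of Bekolli et al. (2023), read with NDH$^*$, is a special case. The next example shows that the two core allocations of that paper need not remain stable under AH.

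\begin{example}\label{ex:deplete}
Let $n=2$, $Q=C=10$, $b\equiv4$, $\ob=1/2$, and
\[
f_1(q)=3q+3\min\{q,2\},\qquad f_2(q)=2q+4\min\{q,2\}.
\]
Then $s_1=s_2=2$, and both AH and SC hold. The game is as follows.
\[
\begin{array}{c|cccccc}
\text{coalition}&\{1\}&\{2\}&\{1,2\}&\{0,1\}&\{0,2\}&\{0,1,2\}\\ \hline
\text{order}&2&2&(2,2)&10&10&(8,2)\\
v&4&4&8&26&18&32
\end{array}
\]
The harvest is depleted whenever the farmer takes part. The altruistic allocation of Bekolli et al. (2023) is $(0,22,10)$, which $\{0,1\}$ blocks. Their farmer compensation allocation is $(24,10,-2)$, which $\{2\}$ blocks. Theorem \ref{th:adequate} gives $\pi=4$ and the stable allocation $(24,4,4)$.
\end{example}

\section{Compensation to the farmer and scarcity}

We now suppose that net revenues are concave. We ask how much the farmer can receive in the core, and how far the harvest can fall below $s_N$. Put
\[
M_i:=v(N_0)-v(N_0\setminus i)=W^a(N)-W^a(N\setminus i),\qquad z^*:=\bigl(v(N_0)-M_N\bigr)^+ .
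\]

\begin{lemma}\label{le:core}
Consider an MDF-situation in which all $f_i$ are concave. Then:
\begin{itemize}
\item[(i)] $W^\lambda(S)=\min_{\mu\ge\lambda}\{g_S(\mu)+(\mu-\lambda)Q\}$ for all $S\subseteq N$ and $\lambda\in\mathbb R$;
\item[(ii)] an efficient allocation $x$ is in the core if and only if $x_0\ge0$, $x_i\le M_i$ for all $i\in N$, and $x_S\ge v(S)$ for all $S\subseteq N$;
\item[(iii)] if the game is balanced, the farmer's least core payoff is $z^*$;
\item[(iv)] under SC, the game is balanced if and only if $v(S)\le M_S$ for all $S\subseteq N$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) This is Lagrangian duality for a concave maximization over $[0,Q]^S$ with the single constraint $q_S\le Q$. The constraint holds strictly at $q=0$, and its multiplier is $\mu-\lambda$.

(ii) We first check that $W^a$ is submodular. Let $\mu$ and $\nu$ be minimizers in (i) for $W^a(S)$ and $W^a(T)$, say with $\mu\le\nu$. Since $g_{S\setminus T}(\mu)\ge g_{S\setminus T}(\nu)$,
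\[
g_S(\mu)+g_T(\nu)\ge g_{S\cap T}(\mu)+g_{S\cup T}(\nu),
\]
and submodularity follows from (i). Consequently $W^a(N)-W^a(S)\ge M_{N\setminus S}$. Every efficient $x$ with $x_i\le M_i$ for all $i\in N$ therefore satisfies
\begin{equation}\label{eq:farmer}
x_{S_0}\ge v(N_0)-M_{N\setminus S}\ge v(S_0)\qquad(\emptyset\ne S\subseteq N).
\end{equation}
Conversely, $x_i\le M_i$ is the core constraint of the coalition $N_0\setminus i$.

(iii) By (ii), $x_0\ge z^*$ in the core. Given a core allocation, raise the distributors' payoffs at the farmer's expense, keeping $x_i\le M_i$, until $x_N=\min\{v(N_0),M_N\}$. By (ii) the result is in the core, and it pays the farmer $z^*$.

(iv) Necessity follows from (ii). For sufficiency, if $M_N\le v(N_0)$, pay $M_i$ to each $i\in N$ and the rest to the farmer. Otherwise take any efficient $x$ with $x_0=0$ and $x_i\le M_i$ for $i\in N$. By (\ref{eq:farmer}) and SC, $x_S\ge v(S_0)\ge v(S)$.
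\end{proof}

The following theorem settles the cases of a large and of a small harvest.

\begin{theorem}\label{th:range}
Let $(N_0,v)$ be the game of an MDF-situation in which all $f_i$ are concave.
\begin{itemize}
\item[(i)] If $Q\ge s_N$ and $v(N_0)\ge v(N)$, the farmer's core payoffs form exactly the interval $[z^*,\,v(N_0)-v(N)]$.
\item[(ii)] If $Q\le s_N-\max_{i\in N}s_i$, the core is empty.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The core is convex and satisfies $x_0\le v(N_0)-v(N)$. By Lemma \ref{le:core}(iii), it suffices to attain this bound. By (\ref{eq:basic}) there is $\pi\ge\ell$ with $g_N(\pi)=v(N)$. Define $x$ by (\ref{eq:price}) with this $\pi$, so that $x_0=v(N_0)-v(N)\ge0$. The inequalities in the proof of Theorem \ref{th:adequate} hold for this $x$, with Lemma \ref{le:entry}(iii) used in place of Lemma \ref{le:entry}(ii).

(ii) By Lemma \ref{le:sat}(ii), $f_j(y)-\ell y$ is strictly increasing on $[0,s_j]$. Let $q=q^{N_0}$. If $q_N<Q$, some $q_j<s_j$ could be raised profitably, because $a<\ell$. Hence $q_N=Q$. For each $i\in N$,
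\[
\sum_{j\ne i}(s_j-q_j)^+\ge s_{N\setminus i}-(Q-q_i)\ge q_i .
\]
So the $q_i$ kilograms of $i$ can be passed to other distributors $j$ without taking any recipient above $s_j$. This raises their net revenue by at least $\ell q_i$, and strictly more if $q_i>0$. Thus $M_i\le f_i(q_i)-\ell q_i$, with strict inequality for some $i$. It follows that
\[
M_N<\sum_{i\in N}f_i(q_i)-B(Q)\le v(N),
\]
and the core is empty by Lemma \ref{le:core}(ii).
\end{proof}

In Example \ref{ex:deplete} we have $M=(14,6)$, so the farmer's core payoffs form the interval $[12,24]$. Under depletion, then, stability can require a positive payoff for the farmer.

The next example shows that neither threshold can be improved in terms of $Q$ and $s_1,\dots,s_n$ alone.

\begin{example}
Fix numbers $s_i\in(0,Q]$ with $s_1=\max_is_i$ and $s_N-s_1<Q<s_N$. We give two situations with these saturation quantities, concave $f_i$ and concave $B$. In both, $C=Q$, $\ell=2$, and $\ob<1$ is small enough for SC.

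First let $b\equiv2$ and $f_i(q)=H\min\{q,s_i\}$. For large $H$,
\[
\textstyle\sum_iv(\{i\})=(H-2)s_N>(H-1)Q=v(N_0),
\]
so the core is empty.

Next put $e=Q-s_{N\setminus1}\in(0,s_1)$, $\eta=e/s_N$ and $b(q)=2+(Q-q)/s_N$. Let $f_j(q)=5\min\{q,s_j\}$ for $j\ne1$. Let $f_1$ have slope $5$ on $[0,e]$, slope $2+\eta$ on $[e,s_1]$ and slope $0$ afterwards. Then $M_1=(5-a)e\ge4e$, and $M_j\ge(3-\eta)s_j$ for $j\neq1$. If $1\notin S$, then $b(s_S)\ge2+\eta$, so $v(S)=5s_S-B(s_S)\le M_S$. If $1\in S$, then
\[
v(S)\le g_S(2)=3e+\eta(s_1-e)+3s_{S\setminus1}\le4e+(3-\eta)s_{S\setminus1}\le M_S .
\]
This game is balanced by Lemma \ref{le:core}(iv).
\end{example}

\section{Cooperation with an arbitrary harvest}

To complete the analysis we give a criterion that also applies between the two thresholds. It requires a concave bill, which covers affine list prices and incremental discounts. The key fact is that, at a linear price, only a few coalitions are candidates for the largest excess, provided that no distributor receives more than $M_i$.

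\begin{lemma}\label{le:excess}
Suppose that all $f_i$ are concave. Let $x_i\le M_i$ for all $i\in N$, let $\lambda\in\mathbb R$, and put $\epsilon(S):=W^\lambda(S)-x_S$ for $S\subseteq N$.
\begin{itemize}
\item[(i)] If $g_k(\lambda)<x_k$ for some $k$, then $\epsilon$ is maximized at $P=\{i\in N:g_i(\lambda)>x_i\}$.
\item[(ii)] Otherwise, $\epsilon$ is maximized at $N$ or at some $N\setminus k$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $L_S(\mu)=g_S(\mu)+\mu Q$. For each $k\in N$, let $\mu_k$ minimize $L_{N\setminus k}$ on $[a,\infty)$. By Lemma \ref{le:core}(i),
\[
W^a(N)\le L_N(\mu_k)-aQ=W^a(N\setminus k)+g_k(\mu_k),
\]
and hence
\begin{equation}\label{eq:mu}
x_k\le M_k\le g_k(\mu_k).
\end{equation}
By convexity, $L_{N\setminus k}$ is non-decreasing on $[\mu_k,\infty)$. The same is true of $L_S$ for every $S\subseteq N\setminus k$, since it arises from $L_{N\setminus k}$ by subtracting non-increasing functions. Therefore
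\begin{equation}\label{eq:window}
W^\lambda(S)=\min_{\lambda\le\mu\le\max\{\lambda,\mu_k\}}\{g_S(\mu)+(\mu-\lambda)Q\}\qquad(S\subseteq N\setminus k).
\end{equation}

(i) By (\ref{eq:mu}), $g_k(\lambda)<g_k(\mu_k)$, so $\lambda>\mu_k$. Since $k\notin P$, (\ref{eq:window}) gives $W^\lambda(P)=g_P(\lambda)$. For every $S$ we obtain
\[
\epsilon(S)\le g_S(\lambda)-x_S\le g_P(\lambda)-x_P=\epsilon(P).
\]

(ii) Let $S\ne N$, and choose $k\in N\setminus S$ with the smallest $\mu_k$. Let $\mu$ attain the minimum in (\ref{eq:window}) for the coalition $N\setminus k$. For $j\notin S$ we have $\mu\le\max\{\lambda,\mu_j\}$, so the hypothesis of (ii) and (\ref{eq:mu}) give
\[
g_j(\mu)\ge\min\{g_j(\lambda),g_j(\mu_j)\}\ge x_j .
\]
It follows that
\begin{align*}
\epsilon(N\setminus k)&=\sum_{j\ne k}\bigl(g_j(\mu)-x_j\bigr)+(\mu-\lambda)Q\\
&\ge\sum_{j\in S}\bigl(g_j(\mu)-x_j\bigr)+(\mu-\lambda)Q\ \ge\ \epsilon(S),
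\end{align*}
where the last step uses Lemma \ref{le:core}(i).
\end{proof}

This suggests which coalitions have to be tested.

\begin{definition}
For a payoff $z\ge0$ to the farmer, let
\begin{gather*}
D:=v(N_0)-z,\qquad U_i:=\min\{M_i,\ D-v(N\setminus i)\}\quad(i\in N),\\
P_\lambda:=\{i\in N:g_i(\lambda)>U_i\}\quad(\lambda\in\mathbb R).
\end{gather*}
The \emph{critical coalitions} are the sets $P_\lambda$ other than $\emptyset$ and $N$.
\end{definition}

The sets $P_\lambda$ shrink as $\lambda$ grows, so there are at most $n-1$ critical coalitions. The next theorem assumes none of SC, NDH and AH.

\begin{theorem}\label{th:full}
Let $(N_0,v)$ be the game of an MDF-situation in which $B$ and all $f_i$ are concave, and let $z\ge0$. There is a core allocation with $x_0=z$ if and only if
\begin{equation}\label{eq:crit}
v(N)\le D\le U_N\qquad\text{and}\qquad v(P)\le U_P\ \text{ for every critical coalition }P .
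\end{equation}
In that case one such allocation is
\begin{equation}\label{eq:capped}
x_0=z,\qquad x_i=\min\{U_i,g_i(\tau)\}\quad(i\in N),
\end{equation}
where $\tau$ is chosen so that $x_N=D$. The game is balanced if and only if (\ref{eq:crit}) holds for $z=z^*$.
\end{theorem}
\begin{proof}
Let $x$ be in the core with $x_0=z$. Then $x_i\le M_i$ and $x_i=D-x_{N\setminus i}\le D-v(N\setminus i)$, so $x_i\le U_i$. Hence $v(S)\le x_S\le U_S$ for all $S\subseteq N$, which gives (\ref{eq:crit}).

Conversely, assume (\ref{eq:crit}). Then $v(P_\lambda)\le U_{P_\lambda}$ for every $\lambda$, including the cases $P_\lambda=\emptyset$ and $P_\lambda=N$. The continuous function $\sum_i\min\{U_i,g_i(\tau)\}$ equals $U_N\ge D$ for very negative $\tau$, and is at most $0<D$ for large $\tau$. So a suitable $\tau$ exists. Let $x$ be given by (\ref{eq:capped}). By Lemma \ref{le:core}(ii), we only have to prove that $x_S\ge v(S)$ for $\emptyset\ne S\subseteq N$.

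Let $y=q^S_S$, which is positive by (\ref{eq:basic}). Let $\lambda$ be the left derivative of $B$ at $y$, which is finite because $B$ is concave and non-decreasing. Put $\kappa=B(y)-\lambda y$. Then $B(q)\le\kappa+\lambda q$ on $[0,Q]$, with equality at $y$, and in particular $\kappa\ge0$. Therefore
\[
v(S)\le W^\lambda(S)-\kappa,\qquad v(T)\ge W^\lambda(T)-\kappa\quad\text{for all }T\subseteq N .
\]
Let $T$ be the maximizer of $\epsilon$ provided by Lemma \ref{le:excess}. Then
\[
v(S)-x_S\le\epsilon(S)-\kappa\le\epsilon(T)-\kappa\le v(T)-x_T .
\]
It remains to show that $x_T\ge v(T)$. We distinguish the two cases of that lemma.

Case 1: $g_k(\lambda)<x_k$ for some $k$, and $T=\{i:g_i(\lambda)>x_i\}$. Since $x_k\le g_k(\tau)$, we have $\lambda>\tau$, so $g_i(\lambda)\le g_i(\tau)$ for all $i$. Thus $g_i(\lambda)>x_i$ holds exactly when $g_i(\lambda)>U_i$, and then $x_i=U_i$. Hence $T=P_\lambda$ and $x_T=U_T\ge v(T)$.

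Case 2: $T=N$ or $T=N\setminus k$. Here $x_N=D\ge v(N)$ and $x_{N\setminus k}\ge D-U_k\ge v(N\setminus k)$.

This proves that $x$ is in the core. The last statement follows from Lemma \ref{le:core}(iii).
\end{proof}

The test consists of at most $n+1$ inequalities and uses the worths of at most $3n+1$ coalitions. We illustrate it on a situation in which SC, NDH and AH all fail.

\begin{example}
Let $n=3$, $Q=C=10$, $\ob=1$ and $b(q)=5-q/10$. Let $f_i(q)=H\min\{q,s_i\}$, with $(s_1,s_2,s_3)=(2,4,5)$ and $5<H\le13$. The harvest is one kilogram short of $s_N$, and SC fails for $\{1\}$ because $8>7.6$. We find
\[
v(N_0)=10H-10,\qquad M=(H,3H,4H),\qquad z^*=2H-10,\qquad D=8H .
\]
The values $v(N\setminus i)$ are $9H-36.9$, $7H-30.1$ and $6H-26.4$, so $U=M$. Also $v(N)=10H-40\le D=U_N$. Since $g_i(\lambda)>U_i$ exactly when $\lambda<H/s_i$, the critical coalitions are $\{1\}$ and $\{1,2\}$. The second satisfies (\ref{eq:crit}), and the first requires $2H-9.6\le H$. So the game is balanced if and only if $H\le9.6$, and then $(2H-10,H,3H,4H)$ is stable.
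\end{example}

Our last theorem shows that, unless $\mathrm P=\mathrm{NP}$, no efficient test exists once either concavity assumption is removed. An instance consists of rational $Q,C,\ob$ and piecewise linear $f_i$ and $B$, listed by their rational breakpoints and values.

\begin{theorem}\label{th:hard}
Deciding whether an MDF-game is balanced is coNP-hard on each of the following classes:
\begin{itemize}
\item[(i)] situations with SC in which all $f_i$ are concave and $s_N=Q+1$;
\item[(ii)] situations with SC in which $b$ is constant.
\end{itemize}
\end{theorem}
\begin{proof}
\textsc{Partition} and \textsc{Subset Sum} are NP-complete (Garey and Johnson, 1979). In each part we construct, in polynomial time, a game whose core is empty exactly when the given instance has a solution.

(i) After padding an instance of \textsc{Partition} with zeros, we are given nonnegative integers $e_1,\dots,e_{2m}$ with even sum $2E$, and must decide whether exactly $m$ of them can be chosen with sum $E$. Put
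\[
K=(m+2)(E+3),\qquad R=mK+E+2,\qquad\gamma=\frac{m+1}{R+1}.
\]
Since $R+1=(m+1)^2(E+3)$, we have $0<\gamma<1/2$ and $\gamma K=(m+2)/(m+1)$. Let $n=2m+1$, $w_i=K+e_i$ for $i\le2m$, and $w_n=2$. Define
\begin{gather*}
Q=w_N-1,\qquad C=Q+\gamma,\qquad\ob=\gamma/Q,\\
f_i(q)=2\min\{q,w_i\},\qquad B(q)=\min\bigl\{\tfrac32q,\ (1+\gamma)\max\{q,R\}\bigr\}.
\end{gather*}
The bill is non-decreasing and $B(q)/q$ is non-increasing. We have $a=1$, $\ell=1+\gamma>c$ and $s_i=w_i$. An optimal total order for a nonempty $S$ is $y=\min\{w_S,Q\}$. SC holds because $y+\gamma\le(1+\gamma)y\le B(y)$.

Since $W^a(S)=\min\{w_S,Q\}$, we have $M_i=w_i-1$. By Lemma \ref{le:core}(iv), the core is empty exactly when $v(S)>M_S$ for some $S$. This does not happen for $S=N$, because $\gamma Q\ge2m\gamma K>2m$ gives $v(N)=Q-\gamma Q<Q-2m=M_N$.

For $\emptyset\ne S\ne N$, the inequality $v(S)>M_S$ reads $B(w_S)<w_S+|S|$. We always have $\frac32w_S\ge w_S+|S|$. As $\gamma R=m+1-\gamma$ and $w_S$ is an integer, the inequality is equivalent to
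\begin{equation}\label{eq:two}
\gamma w_S<|S|\qquad\text{and}\qquad w_S+|S|\ge R+m+1 .
\end{equation}
Let $j=|S\setminus n|$. Then $\gamma w_S\ge j+j/(m+1)$, so the first condition fails if $n\notin S$ or $j\ge m+1$. If $j\le m-1$, then $w_S\le(m-1)K+2E+2\le R$ and $|S|\le m$, so the second fails. In the remaining case $n\in S$ and $j=m$, and (\ref{eq:two}) says that $w_S<R+1$ and $w_S\ge R$. This means precisely that $e_{S\setminus n}=E$.

(ii) We are given positive integers $w_1,\dots,w_n$ and $Q$, with $w_i\le Q<w_N$, and must decide whether $w_S=Q$ for some $S$. Put $\delta=1/(2n)$, $b\equiv2$, $C=Q+\delta$ and $\ob=\delta/Q$, so that $a=1$. Let
\[
f_i(q)=q+2\min\{q,\delta\}+r_i(q),
\]
where $r_i$ vanishes on $[0,w_i-\delta]$, rises linearly to $r_i(w_i)=w_i-\delta$, and is constant afterwards. Then $f_i(q)-2q\le\delta$, with equality exactly for $q\in\{\delta,w_i\}$. Hence $v(S)=\delta|S|$, attained with the total order $y=\delta|S|$. SC holds because $y+\delta\le2y$ for nonempty $S$.

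Suppose that $w_S=Q$. Then $W^a(S)=Q+\delta|S|$. A nonempty core requires $v(N_0)\ge v(S_0)+v(N\setminus S)$, that is, $W^a(N)\ge Q+n\delta$. This needs an order with $q_N=Q$ and $q_i\in\{\delta,w_i\}$ for all $i$. Since $Q$ is an integer and $n\delta<1$, no $q_i$ equals $\delta$. Then $w_N=Q$, a contradiction. So the core is empty.

Suppose now that no subset sums to $Q$. For $\emptyset\ne S\subseteq N$, let $I=\{i\in S:q_i^{S_0}>w_i-\delta\}$. Then $w_I\le Q+1/2$, and hence $w_I\le Q-1$. Ordering $w_i$ for $i\in I$ and $\delta$ for every other $i\in N$ is therefore feasible, and
\[
W^a(N)\ge2\delta n+\sum_{i\in I}(w_i-\delta)\ge W^a(S)+2\delta|N\setminus S| .
\]
In particular $v(N_0)\ge2\delta n-\delta\ge\delta n$. Paying $\delta$ to each distributor and the rest to the farmer thus satisfies all core constraints.
\end{proof}

\section{Concluding Remarks}

We have studied the core of MDF-games without assuming a small compensation or an undepleted harvest. When the harvest covers the saturation quantities, the single inequality $v(N_0)\ge v(N)$ decides balancedness. For concave net revenues, a shortfall of at least the largest saturation quantity rules out any stable allocation. When the bill is also concave, at most $n+1$ inequalities decide every case and identify all stable payoffs of the farmer. Without either concavity assumption the problem is coNP-hard.

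Several questions remain. Both reductions use large integers, so pseudo-polynomial tests are not excluded. The model also lets a deviating group of distributors order from the whole harvest, and under a rationing rule cooperation might survive larger shortfalls. Finally, the extensions to several farmers and to random demand proposed by Bekolli et al. (2023) are not addressed here.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Ausubel, L.M., Milgrom, P.R. (2002). Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics} 1(1).
\item Bekolli, A., Guardiola, L.A., Meca, A. (2023). Profit allocation in agricultural supply chains: exploring the nexus of cooperation and compensation. arXiv:2307.11065.
\item Bondareva, O.N. (1963). Some applications of linear programming methods to the theory of cooperative games. \emph{Problemy Kibernetiki} 10, 119--139.
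\item Chen, X. (2009). Inventory centralization games with price-dependent demand and quantity discount. \emph{Operations Research} 57, 1394--1406.
\item Du, D., Fang, Q., Liu, B., Lu, T., Wu, C. (2026). Full characterization of core for nonlinear optimization games. arXiv:2601.13124.
\item Garey, M.R., Johnson, D.S. (1979). \emph{Computers and Intractability}. Freeman.
\item Groote Schaarsberg, M., Borm, P., Hamers, H., Reijnierse, H. (2013). Game theoretic analysis of maximum cooperative purchasing situations. \emph{Naval Research Logistics} 60, 607--624.
\item Guardiola, L.A., Meca, A., Puerto, J. (2023). Allocating the surplus induced by cooperation in distribution chains with multiple suppliers and retailers. arXiv:2303.00868.
\item Guardiola, L.A., Meca, A., Timmer, J. (2007). Cooperation and profit allocation in distribution chains. \emph{Decision Support Systems} 44, 17--27.
\item Guti\'errez, E., Llorca, N., S\'anchez-Soriano, J., Mosquera, M.A. (2016). On the effects of a common-pool resource on cooperation among firms with linear technologies. arXiv:1602.00525.
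\item Mas-Colell, A. (1980). Remarks on the game-theoretic analysis of a simple distribution of surplus problem. \emph{International Journal of Game Theory} 9, 125--140.
\item Moulin, H. (1987). A core selection for regulating a single-output monopoly. \emph{RAND Journal of Economics} 18, 397--407.
\item Muto, S., Nakayama, M., Potters, J., Tijs, S. (1988). On big boss games. \emph{Economic Studies Quarterly} 39, 303--321.
\item Schouten, J., Groote Schaarsberg, M., Borm, P. (2024). Cost sharing methods for capacity restricted cooperative purchasing situations. \emph{Review of Economic Design} 28, 347--390.
\item Shapley, L.S. (1967). On balanced sets and cores. \emph{Naval Research Logistics Quarterly} 14, 453--460.
\end{list}

\end{document}
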